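\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\leb}{\boldsymbol{\lambda}}
\newcommand{\bcon}{\beta_\ast^{\mathrm{con}}}
\newcommand{\bdet}{\beta_\ast^{\mathrm{det}}}
\newcommand{\tn}[1]{\|#1\|_{\mathbb{T}}}
\newcommand{\cE}{\mathsf{E}}

\title{Good Sampling Points for Neural Network Approximation Spaces\\
Can Be Constructed If and Only If\\
Exponential Circuit Lower Bounds Hold}
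\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Functions that ReLU networks with $n$ weights approximate at rate $n^{-\alpha}$ can be
integrated, and learned in $L^2$, from $m$ suitably placed samples at an order that depends
neither on the dimension $d$ nor on the depth $L$. The known proofs do not produce the
sampling points. We ask whether they can be computed deterministically in time polynomial
in $m$. For large $L$ the uniform grid has order exactly $\alpha/(d\lfloor L/2\rfloor)$, and we
show that lattice rules, digital nets, Halton points and sparse grids are asymptotically no
better. Our main result is that three statements are equivalent: constructible points beat
the order of the grid by a fixed factor at arbitrarily large depths; constructible
quasi-Monte Carlo rules break the curse of dimensionality at every depth; and the complexity
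class $\cE$ requires threshold circuits of exponential size at every constant depth. For
polylogarithmic depth and $\alpha\le 1/2$ we identify the best constructive order of
integration. It equals the information-theoretic order multiplied by the circuit complexity
exponent of $\cE$.
\end{abstract}

\section{Introduction}

Deep neural networks approximate many classes of functions at rates that do not deteriorate
with the dimension. A numerical method, however, usually sees its target $f$ only through
samples $f(x_1),\dots,f(x_m)$. Grohs and Voigtlaender \cite{GV} asked what such a method can
achieve if it knows only that $f$ is uniformly approximated at rate $n^{-\alpha}$ by ReLU
networks with $n$ weights. They proved a \emph{theory-to-practice gap}: the attainable orders
stay bounded as $\alpha\to\infty$, and uniform recovery suffers from the curse of
dimensionality.

They also proved two positive results. For polynomially bounded weights and polylogarithmic
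depth, deterministic algorithms reach the order $\alpha/(2+2\alpha)$ for approximation in
$L^2$ and the order $\alpha/(1+2\alpha)$ for integration, in every dimension
\cite[Theorems~6.3 and~8.1]{GV}. To run such an algorithm one needs
\begin{enumerate}[label=\Alph*.]
\item that good sampling points $x_1,\dots,x_m$ exist, and
\item that they can be computed.
\end{enumerate}
Property~A is established in \cite{GV} by the probabilistic method. For integration the
algorithm is the plain average $\frac1m\sum_i f(x_i)$, so Property~B is all that separates
the theorem from an efficient quadrature rule with a deterministic guarantee. On classical
smoothness spaces, Property~B is supplied by grids, lattices and digital nets.

We show that these constructions fail on neural network approximation spaces, and that
Property~B is equivalent to a central open problem of complexity theory.

\subsection{Description of Results}

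Let $U_{\bl,d}$ be the unit ball of the space $A^{\alpha,\infty}_{\bl,\bc}([0,1]^d)$ from
\cite{GV}. Its elements are approximated up to error $n^{-\alpha}$ by networks with $n$
nonzero weights of magnitude at most $\bc(n)$ and with at most $\bl(n)$ layers. We write
$U_{L,d}$ if $\bl\equiv L$. Throughout, $\alpha>0$ is fixed and
\begin{equation}\label{eq:weights}
  n\le \bc(n)\lesssim n^\theta\qquad\text{for some }\theta\ge1 .
\end{equation}
The solution mapping $S$ is either the embedding $\iota_p$ into $L^p([0,1]^d)$ with
$1\le p<\infty$, or the integral $T_{\int}$, in which case we set $p:=1$.

The \emph{order} of a sequence of point sets $X_m$ with $|X_m|\le m$ is the best convergence
order that can be obtained from samples on $X_m$, with no restriction on how the samples are
processed. The sequence is \emph{constructible} if $X_m$ can be computed deterministically in
time polynomial in $m$. The supremum of the orders of all sequences is the quantity
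$\bdet(U,S)$ of \cite{GV}. We study the supremum $\bcon(U,S)$ over constructible sequences.

\subsubsection{Classical point sets}

\begin{theorem}[see Theorems~\ref{thm:grid} and~\ref{thm:classical}]\label{thm:intro-classical}
Let $L\ge6$ and $\kappa:=\lfloor L/2\rfloor$. If $\kappa\ge\alpha p$, then uniform grids have
order exactly $\alpha/(d\kappa)$ on $U_{L,d}$. Shifted lattice rules, Kronecker sequences,
digital nets and sequences, Halton sequences and dyadic sparse grids have order at most
\[
  \frac{\alpha}{d\,(\kappa-2)} .
\]
If $\bl$ is unbounded, all of them have order $0$ on $U_{\bl,d}$.
\end{theorem}

These point sets therefore suffer from the curse of dimensionality, whatever quadrature
weights or training algorithm are used with them.

\subsubsection{Constructible point sets at fixed depth}

Let $\cE$ be the class of Boolean functions computable in time $2^{O(k)}$ on inputs of length
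$k$. Let $\sigma(D)$ be the supremum of all $\sigma$ such that some function in $\cE$ needs
size at least $2^{\sigma k}$ on threshold circuits of depth $D$; see
Section~\ref{sub:circuits}. It is known that $\sigma(2)>0$ \cite{HMPST}. For $D\ge3$, to our
knowledge, not even a superpolynomial lower bound is known for any function in $\cE$.
Our main result is the following.

\begin{theorem}\label{thm:main}
For each $\alpha$, $\bc$ and $S$ as above, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item Constructible points beat the grid: there is $\varepsilon>0$ such that for infinitely
many $L$ there is a dimension $d$ with
\[
  \bcon(U_{L,d},S)\ge(1+\varepsilon)\,\frac{\alpha}{d\lfloor L/2\rfloor}.
\]
\item Constructible points break the curse of dimensionality:
$\inf_{d}\bcon(U_{L,d},S)>0$ for every $L\in\N_{\ge2}$.
\item For every $L\in\N_{\ge2}$ there is $\beta>0$ such that, in every dimension $d$, the plain
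average over a constructible sequence of point sets integrates $U_{L,d}$ with worst-case
error $O(m^{-\beta})$.
\item $\sigma(D)>0$ for every $D\in\N_{\ge2}$.
\end{enumerate}
\end{theorem}

The implication from (a) to (c) makes no reference to circuits and is unconditional. A gain of
one percent over the grid, at arbitrarily large depths, can always be converted into
dimension-independent orders.

The obstruction is already present at a single depth. Consider integration with $\alpha=1$,
$d=10$ and $L=20$. Points of order $1/3$ exist by \cite{GV}. The grid has order $1/100$, and the
point sets of Theorem~\ref{thm:intro-classical} have order at most $1/80$. By
Theorem~\ref{thm:barrier}, \emph{any} constructible sequence of order above $1/70$ would prove
$\sigma(3)>0$.

\subsubsection{Constructible point sets at growing depth}

For polylogarithmic depth the correspondence preserves exponents. Put
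\[
  \bl_\nu(n):=\lceil\log_2(4n)\rceil^\nu,
  \qquad
  \sigma_\ast:=\inf_{\nu\in\N}\sigma(k^\nu)\in[0,1],
\]
where $\sigma(k^\nu)$ refers to circuits of depth $k^\nu$ on $k$ inputs.

\begin{theorem}\label{thm:exact}
For every $d\in\N$,
\[
  \sigma_\ast\cdot\min\Big\{\alpha,\frac1{p(1+\sigma_\ast)}\Big\}
  \le\lim_{\nu\to\infty}\bcon(U_{\bl_\nu,d},S)\le\sigma_\ast\cdot\alpha .
\]
If $\alpha\le1/(2p)$, then $\bdet(U_{\bl_\nu,d},S)=\alpha$ for all $\nu$, and hence
\[
  \lim_{\nu\to\infty}\frac{\bcon(U_{\bl_\nu,d},S)}{\bdet(U_{\bl_\nu,d},S)}=\sigma_\ast .
\]
\end{theorem}

In this range of $\alpha$, the optimal order can thus be approached constructively at all
polylogarithmic depths exactly if $\cE$ contains functions that are almost as hard for such
circuits as random functions. Without any bound on the depth we meet the standard hypothesis
of derandomization.

\begin{theorem}\label{thm:infinite}
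For every $d\in\N$, we have $\bcon(U_{\infty,d},S)>0$ if and only if $\sigma(\infty)>0$. In
particular, a constructible quadrature rule of positive order on $U_{\infty,1}$ would imply
$\mathsf P=\mathsf{BPP}$.
\end{theorem}

\subsubsection{General Comments}

\begin{itemize}
\item The hardness results cover adaptive deterministic algorithms. Our fooling functions
$\pm f$ vanish at all sampling points, so it suffices to consider the points that the algorithm
queries when its target is zero.

\item Refuting the statements of Theorem~\ref{thm:main} would prove $\mathsf P\ne\mathsf{NP}$.
Indeed, if $\mathsf P=\mathsf{NP}$, the lexicographically first truth table of maximal circuit
size can be found in time polynomial in its length, so $\sigma(\infty)=1$.

\item The obstruction disappears when $\alpha$ is large compared with $dL$.
Theorem~\ref{thm:convex} constructs, unconditionally, points of order at least $1/p$ if
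$\alpha\ge d(L-1)/p$. This exceeds the non-constructive orders from \cite{GV} quoted above.

\item We do not determine any of the numbers $\sigma(D)$. For large $\alpha$ the two bounds in
Theorem~\ref{thm:exact} differ unless $\sigma_\ast=0$. The rules in
Theorem~\ref{thm:main}(c) are efficient as a whole, but in our other error bounds only the
points are claimed to be efficiently computable.
\end{itemize}

\subsection{Related work}

\subsubsection{Sampling Complexity of Neural Network Classes}

The results of \cite{GV} have been extended to fixed architectures \cite{BGV}, to another
activation function \cite{AG}, and to all $L^p$ norms and neural operators \cite{GLT}. These
works count samples and do not restrict the cost of choosing them. Feischl, Gr\"a{\ss}le and
Zehetgruber \cite{FGZ} assume the strong exponential time hypothesis and bound the efficiency
of quadrature for a network whose weights are given. In our setting computational hardness
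plays the opposite role, since it is what makes good algorithms possible.

\subsubsection{Quasi-Monte Carlo Points in Deep Learning}

We refer to \cite{Nied,DP} for the classical constructions. Low-discrepancy points have been
proposed as training sets in \cite{MR,LMRS}, with guarantees that rest on bounds for the
variation or the mixed derivatives of the functions involved.
Theorem~\ref{thm:intro-classical} shows that approximability by ReLU networks cannot replace
such bounds. Its proof detects arithmetic structure by a character, in the spirit of
Marsaglia's analysis of congruential generators \cite{Mar}.

\subsubsection{Hardness versus Randomness}

The passage from circuit lower bounds to pseudorandom sets is due to Nisan and Wigderson
\cite{NW} and Impagliazzo and Wigderson \cite{IW}. In the other direction, it is a standard
observation that the complement of a small hitting set is hard to compute; see \cite{ISW}.
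We use both ideas. Proposition~\ref{prop:prg} is a version of the theorem of \cite{IW}, which
we prove in order to keep track of the depth.

Theorem~\ref{thm:exact} needs a generator that loses nothing in the exponent. Generators with
nearly optimal seed length were obtained in \cite{DMOZ,CT} from stronger hypotheses. What helps
here is that a network of polylogarithmic depth reads only polylogarithmically many digits
of its input. For such short outputs, Proposition~\ref{prop:hsg} avoids the loss by combining
the codes of \cite{STV}, a Nisan--Wigderson generator with very short seed as in \cite{CT}, and
a recursion on subtables in the manner of \cite{ISW}.

Threshold circuits have previously been identified as a barrier to depth and size separations
for neural networks \cite{VS,VRPS}. Digit extraction by networks goes back at least to
\cite{BMM}.

\subsection{Notation}

We write $\leb$ for Lebesgue measure on $[0,1]^d$, $\{t\}$ for the fractional part of $t$, and
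$\tn t$ for the distance from $t$ to $\Z$. The \emph{density} of a Boolean function is the
fraction of inputs that it accepts. Expectations over finite sets are uniform. We identify
$\F_{2^j}$ with $\{0,1\}^j$ by means of a basis; such a representation can be computed in time
polynomial in $j$ \cite{Shoup}.

\subsection{Structure of the paper}

Section~\ref{sec:setting} contains the definitions. Section~\ref{sec:rich} translates between
circuits and networks. Section~\ref{sec:uncond} proves the unconditional error bounds, and
Sections~\ref{sec:classical} and~\ref{sec:barrier} prove the hardness results.
Section~\ref{sec:cond} derives error bounds from circuit lower bounds and completes the proofs
of the main theorems. Two generators are constructed in Appendix~\ref{sec:appendix}.

\section{The notion of constructive sampling complexity}\label{sec:setting}

\subsection{Neural network approximation spaces}

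A network with $L$ layers computes $T_L\circ\varrho\circ T_{L-1}\circ\dots\circ\varrho\circ T_1$,
where the $T_j$ are affine and $\varrho(t)=\max\{t,0\}$ acts componentwise. Its weights are the
entries of the matrices and biases. Let $\bl:\N\to\N_{\ge2}\cup\{\infty\}$ and $\bc:\N\to\N$ be
non-decreasing, with $\bc$ satisfying \eqref{eq:weights}. The set $\Sigma_n$ consists of the
functions $[0,1]^d\to\R$ computed with at most $\bl(n)$ layers and at most $n$ nonzero weights,
all of magnitude at most $\bc(n)$. By \cite[Lemma~2.1]{GV}, the unit ball of the approximation
space is
\[
  U=U_{\bl,d}=\Big\{f\in C([0,1]^d):\ \|f\|_\infty\le1,\quad
  \inf_{F\in\Sigma_n}\|f-F\|_\infty\le n^{-\alpha}\ \ \forall n\in\N\Big\}.
\]
Since $0\in\Sigma_1\subset\Sigma_2\subset\cdots$, every $F\in\Sigma_n$ with $\|F\|_\infty\le1$
satisfies $\pm n^{-\alpha}F\in U$.

\subsection{Point sets and their orders}

For a finite $X\subset[0,1]^d$, with repetitions allowed, put
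\[
  e(X):=\inf_Q\ \sup_{f\in U}\|S(f)-Q(f|_X)\|,
\]
where $Q$ is an arbitrary map. The order of a sequence $(X_m)_{m\in\N}$ with $|X_m|\le m$ is the
supremum of all $\beta\ge0$ with $e(X_m)=O(m^{-\beta})$. The sequence is constructible if its
points are rational and a deterministic Turing machine outputs $X_m$ in time polynomial in $m$.
The machine and the polynomial may depend on $d,\alpha,\bl,\bc$ and $S$.

If $F\in\Sigma_n$ takes values in $[0,1]$ and vanishes on $X$, then $\pm n^{-\alpha}F$ produce
the same samples. For each of our solution mappings it follows that
\begin{equation}\label{eq:fool}
  e(X)\ge n^{-\alpha}\int F\,d\leb .
\end{equation}

\subsection{Threshold circuits}\label{sub:circuits}

A threshold gate computes $\one[\sum_i w_iy_i\ge t]$ from bits $y_i$, where $w_i=\pm1$ and
$t\in\Z$. Parallel wires are allowed. The \emph{size} of a threshold circuit is the number of
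its wires and gates. Negations and constant inputs can be absorbed into the gates. Every
function of $j$ bits has a circuit of depth $2$ and size $O(j2^j)$. Every Boolean function of
the sum of $j$ bits, such as parity, has a circuit of depth $2$ and size $O(j^2)$.

A sequence $g=(g_k)$ of functions $g_k:\{0,1\}^k\to\{0,1\}$ belongs to $\cE$ if a Turing machine
evaluates $g_k$ in time $2^{O(k)}$. Let $D\ge2$ be a constant, a function of $k$, or $\infty$.
We define $\sigma(D)$ as the supremum of all $\sigma\ge0$ for which there is $g\in\cE$ such that,
for all large $k$, every threshold circuit of depth at most $D$ computing $g_k$ has size at least
$2^{\sigma k}$. Then $0\le\sigma(D)\le1$.

\section{Threshold circuits and the unit ball}\label{sec:rich}

Fix bases $q_1,\dots,q_d\ge2$, and let $x_{i,j}$ be the $j$-th digit of $x_i\in[0,1)$ in base
$q_i$. We say that a circuit \emph{describes} $Z\subset[0,1)^d$ \emph{at resolution} $N$ if it
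computes $\one_Z(x)$ from the bits $\one[x_{i,j}=v]$ with $j\le b_i$, where $b_i\ge1$ and
$q_i^{b_i}\le N$ for all $i$. The following lemma underlies our hardness results.

\begin{lemma}\label{lem:fool}
Let $Z$ with $\leb(Z)>0$ be described at resolution $N$ by a circuit of depth $D$ and size $s$.
Let $r,n\in\N$ satisfy
\[
  n\ge C\,\frac{(D+r)^2\,(s+N^{1/r}\ln N)}{\leb(Z)}
  \qquad\text{and}\qquad \bl(n)\ge 2r+D+2,
\]
where $C$ depends only on $d$ and the bases. Then every $X$ with $X\cap Z=\varnothing$ satisfies
$e(X)\ge\frac12\leb(Z)\,n^{-\alpha}$.
\end{lemma}

\begin{proof}
\textbf{Step 1 (reading a block of digits):}
Put $\eta:=\leb(Z)/(8dr)$. Fix a coordinate $i$, and let $a:=\lceil b_i/r\rceil$ and
$W=W_i:=q_i^a\le q_iN^{1/r}$. Call $u\in[0,1]$ \emph{regular} if $\{Wu\}\in[\eta,1-\eta]$. There
are continuous piecewise linear functions $\phi,\delta_{j,v},\mu:[0,1]\to[0,1]$ that vanish on
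$W^{-1}\Z$, have breakpoints only where $\{Wu\}\in\{0,\eta,2\eta,1-2\eta,1-\eta\}$, and satisfy:
\begin{itemize}
\item for regular $u$, we have $\phi(u)=\{Wu\}$, and $\delta_{j,v}(u)$ indicates whether the
$j$-th digit of $u$ equals $v$, for $j\le a$;
\item $\mu(u)=0$ if $u$ is not regular, and $\mu(u)=1$ if $\{Wu\}\in[2\eta,1-2\eta]$.
\end{itemize}
Each of them is a linear combination of the $5W$ functions $\varrho(u-t)$, with $t\in[0,1)$ a
breakpoint, and the coefficients are bounded by $2W/\eta$. As the functions are nonnegative, two
hidden layers with $O(W\ln N)$ weights compute all of them.

\textbf{Step 2 (the network):}
For each $i$, apply this block $r$ times, to $u_{i,1}:=x_i$ and $u_{i,l+1}:=\phi(u_{i,l})$. Carry
the outputs of the $\delta_{j,v}$ and the numbers $\mu_{i,l}:=\mu(u_{i,l})$ forward by identity
neurons. Feed the former into the circuit, replacing each gate $\one[z\ge t]$ by
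$\varrho(z-t+1)-\varrho(z-t)$. This takes $D$ further hidden layers, is exact for Boolean
inputs, and always yields an output $\chi(x)\in[0,1]$. Finally, set
\[
  F(x):=\varrho\Big(\chi(x)+\sum_{i=1}^d\sum_{l=1}^r\mu_{i,l}-dr\Big)\in[0,1].
\]
The network has $2r+D+2$ layers and $O\big((D+r)(s+rN^{1/r}\ln N)\big)$ nonzero weights, of
magnitude $O(s+N^{1/r}/\eta)$. Since $\bc(n)\ge n$, we get $F\in\Sigma_n$ if $C$ is large enough.

\textbf{Step 3 (its values):}
If $F(x)>0$, then $\chi(x)>0$ and all $\mu_{i,l}>0$. All $u_{i,l}$ are then regular, so the digits
are read correctly and $x\in Z$. Hence $F$ vanishes on $X$. Conversely, $F(x)=1$ if $x\in Z$ and
$\{W_i^lx_i\}\in[2\eta,1-2\eta]$ for all $i\le d$ and $1\le l\le r$. The latter condition fails on
a set of measure at most $4\eta dr=\leb(Z)/2$. Now apply \eqref{eq:fool}.
\end{proof}

\begin{remark}
The lower bound on $\bc$ in \eqref{eq:weights} matters only for the sharp comparison with the
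grid. Suppose the above network has $L$ layers. Dividing its matrices by $n$ and its $l$-th bias
by $n^l$ gives a network for $n^{-L}F$ with weights bounded by one. Another $2L$ layers with
$O(Ln)$ unit weights restore the factor, as in \cite[Lemma~3.1]{GV}. Thus
Theorems~\ref{thm:exact} and~\ref{thm:infinite}, and the equivalence of (b), (c) and (d) in
Theorem~\ref{thm:main}, hold for every polynomially bounded $\bc\ge1$.
\end{remark}

For the converse translation, we identify $y\in\{0,1\}^{db}$ with the point of $[0,1)^d$ whose
coordinates have these $b$ binary digits each. Its \emph{cell} is $y+[0,2^{-b})^d$.

\begin{lemma}\label{lem:circuit}
There are an absolute constant $C_0\in\N$ and $C_1=C_1(\alpha,\bc)\ge1$ with the following
property. Let $n_\ast\ge2$, $L:=\min\{\bl(n_\ast),n_\ast\}$ and $b:=\lceil C_1L\log_2n_\ast\rceil$.
For $n\le n_\ast$, each $F\in\Sigma_n$ has a rounding $\widetilde F:\{0,1\}^{db}\to\R$ with
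\[
  |F(x)-\widetilde F(y)|\le n_\ast^{-\alpha}/4\qquad\text{for all $x$ in the cell of $y$}.
\]
For $F,G\in\Sigma_n$ and $t\in\R$, the tests $\one[\widetilde F>t]$ and
$\one[|\widetilde F-\widetilde G|>t]$ have threshold circuits
\begin{enumerate}[label=(\roman*)]
\item of depth at most $C_0L$ and size at most $(ndb)^{C_0}$, and also
\item of depth at most $(db)^{C_0}$ and size at most $n\,(db)^{C_0}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \cite[Lemma~A.1]{GV} we may assume that the network has at most $L$ layers. Delete all hidden
neurons without a nonzero weight, and put $R:=2n_\ast\bc(n_\ast)$. Each layer is $R$-Lipschitz for
the maximum norm, and all neuron values are bounded by $R^L$. Rounding the inputs, weights and
neuron values to multiples of $2^{-b}$ therefore changes the output by at most $R^{O(L)}2^{-b}$.
This defines $\widetilde F$ and gives the error bound for large $C_1$.

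All numbers in the rounded computation have $O(b)$ bits. Multiplication, iterated addition and
comparison have threshold circuits of constant depth and polynomial size \cite{CSV}, which gives
(i). For (ii), use schoolbook arithmetic and add along binary trees. This costs size $b^{O(1)}$
per weight and depth $b^{O(1)}$ per layer.
\end{proof}

\section{Error bounds without complexity assumptions}\label{sec:uncond}

Our error bounds for $e(X)$ come from the following estimate on level sets.

\begin{lemma}\label{lem:level}
Let $n_\ast\ge2$, $\tau>0$ and $K\ge1$. Suppose that for each power of two $n\le n_\ast$ and all
$F,G\in\Sigma_n$ with $|F-G|\le4n^{-\alpha}$ on $X$, we have
\[
  \leb\big(\{|F-G|>6n^{-\alpha}\}\big)\le K\,(n/n_\ast)^\tau .
\]
Then $e(X)\le C\,n_\ast^{-\min\{\alpha,\tau/p\}}\ln n_\ast$ with $C=C(\alpha,p,K)$.
\end{lemma}

\begin{proof}
Let $f,g\in U$ agree on $X$. For each such $n$, choose $F,G\in\Sigma_n$ within $2n^{-\alpha}$ of
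$f$ and $g$. The hypothesis gives $\leb(\{|f-g|>10n^{-\alpha}\})\le K(n/n_\ast)^\tau$. Since
$|f-g|\le2$, summing over the powers of two yields
\[
  \|f-g\|_{L^p}^p\le\big(10(n_\ast/2)^{-\alpha}\big)^p
  +K\sum_{2\le n\le n_\ast}\big(10(n/2)^{-\alpha}\big)^p(n/n_\ast)^\tau
  \lesssim n_\ast^{-\min\{\alpha p,\tau\}}\ln n_\ast .
\]
It remains to let $Q$ return $S(g)$ for some $g\in U$ that matches the samples.
\end{proof}

Let $\Gamma_N:=\{0,\frac1N,\dots,\frac{N-1}N\}^d$. If a Borel set $E\subset[0,1]^d$ meets each
axis-parallel line in at most $J$ intervals, then
\begin{equation}\label{eq:grid}
  \big|\leb(E)-N^{-d}\,|E\cap\Gamma_N|\big|\le dJ/N .
\end{equation}
To see this, replace Lebesgue measure by the grid measure one coordinate at a time.

\begin{theorem}\label{thm:grid}
Let $\bl\equiv L<\infty$ and $\kappa:=\lfloor L/2\rfloor\ge\alpha p$. The grids $X_m=\Gamma_N$ with
$N=\lfloor m^{1/d}\rfloor$ have order $\alpha/(d\kappa)$.
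\end{theorem}

\begin{proof}
Along a line, each $F\in\Sigma_n$ has $O(n^\kappa)$ breakpoints \cite{GKNV}. We recall the reason.
If the predecessors of a neuron have $B$ breakpoints in total, then the neuron has at most $2B+1$.
So $F$ has at most $2^L$ times as many breakpoints as there are paths from a hidden neuron to the
output, and each such path is determined by its first layer and at most $\kappa$ of its edges.

By \eqref{eq:grid}, a set $\{|F-G|>6n^{-\alpha}\}$ that misses $\Gamma_N$ has measure
$O(n^\kappa/N)$. Lemma~\ref{lem:level} with $n_\ast=\lfloor N^{1/\kappa}\rfloor$ and $\tau=\kappa$
shows that the order is at least $\alpha/(d\kappa)$.

For the converse, let $W:=\lceil(2N)^{1/\kappa}\rceil$ and
$\Delta(u):=\operatorname{dist}(Wu,2\Z)$ for $u\in[0,1]$. The $\kappa$-fold composition
\[
  F(x):=\Delta^{\circ\kappa}(2NW^{-\kappa}x_1)=\operatorname{dist}(2Nx_1,2\Z)
\]
is computed with $2\kappa$ layers and $O(W)$ weights of magnitude at most $2W$. It vanishes on
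$\Gamma_N$ and has integral $\frac12$, so \eqref{eq:fool} applies.
\end{proof}

\begin{theorem}\label{thm:convex}
For $L<\infty$ we have $\bcon(U_{L,d},S)\ge\min\big\{\frac{\alpha}{d(L-1)},\frac1p\big\}$.
\end{theorem}

\begin{proof}
Let $v\in(0,\frac12]$. A convex subset of the cube with volume at least $v$ contains a simplex of
volume at least $c_dv$. By \eqref{eq:grid}, this simplex contains a fraction at least $c_dv/2$ of
$\Gamma_N$ for $N=\lceil2d/(c_dv)\rceil$. Since $d$ is fixed, the subsets of $\Gamma_N$ cut out by
$d+1$ half-spaces can be listed in time polynomial in $1/v$. Keep those containing at least the
above fraction, and repeatedly select a point that lies in the largest number of sets not yet
hit. Each step removes a fraction at least $c_dv/2$ of these sets. We obtain $O(v^{-1}\ln(1/v))$
points that meet every convex set of volume at least $v$.

For $F,G\in\Sigma_n$, each hidden layer cuts each convex cell produced by the earlier layers with
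at most $2n$ hyperplanes, hence into $O(n^d)$ cells. So $\{|F-G|>6n^{-\alpha}\}$ is a union of
$O(n^{\tau})$ convex sets, where $\tau:=d(L-1)$. Apply Lemma~\ref{lem:level} with
$v=n_\ast^{-\tau}$.
\end{proof}

\section{Hardness for classical point sets}\label{sec:classical}

We consider sequences $(X_m)$ of the following types. The bases are fixed, and all other
parameters may depend on $m$.
\begin{enumerate}[label=(\arabic*)]
\item \emph{Shifted lattice rules:} a coset of a subgroup of $\R^d/\Z^d$ with at most $m$
elements. This includes uniform grids.
\item \emph{Kronecker points:} $x_0+j\omega \bmod 1$ for $0\le j<m$.
\item \emph{Digital nets and sequences over $\F_q$:} the base-$q$ digits of the $j$-th point,
$0\le j<m$, are $\F_q$-affine functions of the digits of $j$. This includes the points of Sobol',
Faure and Niederreiter, polynomial lattice rules and higher order nets.
\item \emph{Halton points:} the radical inverses of $0\le j<m$ in pairwise coprime bases $q_i$.
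\item \emph{Dyadic sparse grids:} the union of the grids
$\prod_i(2^{-l_i}\Z\cap[0,1])$ over $l_1+\dots+l_d=l$, where $l_i\ge0$ and $2^l\le m$.
\end{enumerate}

\begin{theorem}\label{thm:classical}
If $r\in\N$ and $\sup_n\bl(n)\ge2r+4$, each of these sequences has order at most $\alpha/(dr)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:fool}, it suffices to find a set $Z$ that misses $X_m$, has measure
$\gtrsim1$, and is described at resolution $O(m^{1/d})$ by a circuit of depth at most $2$ and size
$(\ln m)^{O(1)}$. In case (5), let $Z$ be the set of points all of whose coordinates have binary
digit $1$ at position $\lfloor l/d\rfloor+1$.

\textbf{Step 1 (a character):}
In cases (1)--(4) we construct a function
\[
  \Lambda(x)=\sum_{i=1}^d\sum_{j=1}^{b_i}\lambda_{i,j}(x_{i,j}),\qquad q_i^{b_i}=O(m^{1/d}),
\]
with $\tn\Lambda\le\frac1{10}$ on $X_m$ and $\tn\Lambda\ge\frac15$ on a set of measure $\gtrsim1$.

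In cases (1) and (2), put $H:=\lceil(20m)^{1/d}\rceil$. Among the vectors in $\{0,\dots,H\}^d$, two
induce the same character on the subgroup, respectively have inner products with $\omega$ that
differ by at most $1/(20m)$ modulo one. Their difference $h\ne0$ satisfies
$\tn{h\cdot x-c}\le\frac1{20}$ on $X_m$ for some $c\in\R$, whereas $\tn{h\cdot x-c}\ge\frac14$ on
half of the cube. Let $\widetilde x$ be the truncation of $x$ to $\lceil\log_2(20dH)\rceil$ binary
digits, and take $\Lambda(x):=h\cdot\widetilde x-c$.

In case (3), let $b$ be minimal with $q^{db}>qm$. The vectors formed by the first $b$ digits of all
coordinates of the points of $X_m$ lie in a proper affine subspace of $\F_q^{db}$. A nontrivial
additive character is constant on that subspace. Divide it by this constant and write the result
as $\exp(2\pi\mathrm i\Lambda)$. Then $\tn\Lambda=0$ on $X_m$, and $\tn\Lambda\ge\frac13$ on a set
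of measure at least $1/q$.

In case (4), choose $b_i$ minimal with $q_i^{b_i}\ge(10m)^{1/d}$, and let $P:=\prod_iq_i^{b_i}$.
The $j$-th point satisfies $j\equiv\sum_{l\le b_i}x_{i,l}\,q_i^{l-1}\pmod{q_i^{b_i}}$. The Chinese
remainder theorem gives a linear form $\Lambda$ in the digits that equals $j/P$ modulo one at the
$j$-th point. Under $\leb$ it is uniformly distributed on $P^{-1}\Z/\Z$. Since $P\ge10m$, it has
both required properties.

\textbf{Step 2 (the circuit):}
Let $B:=\sum_ib_i=O(\ln m)$. Reduce the values of each $\lambda_{i,j}$ modulo one and round them to
the nearest multiple of $1/(40B)$. The resulting sum $\widetilde\Lambda$ is within $\frac1{80}$ of
$\Lambda$ modulo one. Hence $Z:=\{\tn{\widetilde\Lambda}>\frac3{20}\}$ misses $X_m$ and contains
$\{\tn\Lambda\ge\frac15\}$. The integer $40B\widetilde\Lambda$ is a sum of $O(B^2)$ input bits,
counted with multiplicity. So $Z$ has a circuit of depth $2$ and size $O(B^4)$.
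\end{proof}

Taking $r=\kappa-2$, or letting $r\to\infty$, completes the proof of
Theorem~\ref{thm:intro-classical}.

\section{Hardness for constructible point sets}\label{sec:barrier}

\begin{theorem}\label{thm:barrier}
Let $d\in\N$.
\begin{enumerate}[label=(\roman*)]
\item If $D\ge2$, $r\ge1$ and $2r+D+2\le L<\infty$, then
$\bcon(U_{L,d},S)\le\alpha\max\{\sigma(D),\frac1{dr}\}$.
\item If $\nu\ge2$, then $\bcon(U_{\bl_\nu,d},S)\le\alpha\,\sigma(k^{\nu-1})$.
\item $\bcon(U_{\infty,d},S)\le3\alpha\,\sigma(\infty)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $(X_m)$ be constructible with order $\beta>0$. For $k\ge d$, put $b:=\lfloor k/d\rfloor$ and
$m:=2^{db-1}\asymp2^k$. Let $g_k$ accept a string if the cell given by its first $db$ bits contains
no point of $X_m$. Then $g\in\cE$. The union $Z$ of the empty cells has measure at least $\frac12$,
and any circuit for $g_k$ describes $Z$ at resolution $2^{k/d}$.

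Fix $0<\sigma<\sigma'<\beta/\alpha$ and put $n:=\lceil2^{\sigma'k}\rceil$. For large $k$ we have
$e(X_m)<n^{-\alpha}/4$. Therefore no circuit for $g_k$ satisfies the hypotheses of
Lemma~\ref{lem:fool} with this $n$.

For (i), we may assume $\beta/\alpha>1/(dr)$ and take $\sigma>1/(dr)$. For large $k$, a circuit of
depth $D$ and size below $2^{\sigma k}$ would satisfy those hypotheses. Hence $\sigma\le\sigma(D)$.

For (ii), fix $r$ with $1/(dr)<\sigma$. Since $\bl_\nu(n)\ge(\sigma'k)^\nu\ge2r+k^{\nu-1}+2$ for
large $k$, the same argument gives $\sigma\le\sigma(k^{\nu-1})$.

For (iii), fix $r$ with $1/(dr)<\sigma/3$. The depth of a circuit is at most its size, so the
argument excludes all circuits of size below $2^{\sigma k/3}$.

In each case the claim follows as $\sigma\uparrow\beta/\alpha$.
\end{proof}

\section{Error bounds from circuit lower bounds}\label{sec:cond}

We use two generators, both constructed in Appendix~\ref{sec:appendix}. The first preserves the
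depth up to an additive constant, and the second preserves the exponent.

\begin{proposition}\label{prop:prg}
Let $D\in\N\cup\{\infty\}$ and $\sigma(D+8)>0$. There is $A$ such that, for all large $s$, one can
compute in time polynomial in $s$ a multiset $\mathcal G\subset\{0,1\}^s$ with
$|\mathcal G|\le s^A$ and
\[
  \big|\EE_{y\in\mathcal G}\,T(y)-\EE_{y\in\{0,1\}^s}\,T(y)\big|\le1/s
\]
for every threshold circuit $T$ of depth at most $D$ and size at most $s$.
\end{proposition}

\begin{proposition}\label{prop:hsg}
Let $0<\sigma<\sigma_\ast$ and $\nu\in\N$, and write $M:=\lceil\log_2s\rceil^\nu$. For all large
$s$, one can compute in time polynomial in $s$ a set $\mathcal H\subset\{0,1\}^M$ with
$|\mathcal H|\le s^{1/\sigma}$ such that every threshold circuit of depth at most $M$, size at most
$s$ and density at least $\frac12$ accepts an element of $\mathcal H$.
\end{proposition}

To connect them with Lemma~\ref{lem:level}, use the roundings of Lemma~\ref{lem:circuit} to define
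\[
  T_{F,G}:=\one\big[|\widetilde F-\widetilde G|>5n^{-\alpha}\big]
  \qquad (F,G\in\Sigma_n,\ n\le n_\ast).
\]
This test rejects every point of $\{0,1\}^{db}$ at which $|F-G|\le4n^{-\alpha}$, and its density is
at least $\leb(\{|F-G|>6n^{-\alpha}\})$.

\begin{theorem}\label{thm:qmc}
Let $L\in\N_{\ge2}\cup\{\infty\}$ and $\sigma(C_0L+8)>0$. There is $\beta>0$ such that for every $d$
some constructible sequence $(X_m)$ satisfies $e(X_m)=O(m^{-\beta})$ and
\[
  \sup_{f\in U_{L,d}}\Big|\int f\,d\leb-\frac1{|X_m|}\sum_{x\in X_m}f(x)\Big|=O(m^{-\beta}).
\]
\end{theorem}

\begin{proof}
Given a large $n_\ast$, take $b$ from Lemma~\ref{lem:circuit} and put
$s:=\lceil n_\ast^{3C_0+\alpha}\rceil$. Since $b=O(n_\ast\ln n_\ast)$, we have
$(n_\ast db)^{C_0}\le s$. Apply Proposition~\ref{prop:prg} with $D=C_0L$, and let $X$ consist of
the first $db$ bits of the strings in $\mathcal G$.

If $T_{F,G}$ rejects all of $X$, its density is at most $1/s\le n/n_\ast$. Lemma~\ref{lem:level}
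therefore gives $e(X)\lesssim n_\ast^{-\min\{\alpha,1/p\}}\ln n_\ast$.

Next let $f\in U$, and choose $F\in\Sigma_{n_\ast}$ with $\|f-F\|_\infty\le2n_\ast^{-\alpha}$. Then
$|\widetilde F|\le4$, so
\[
  \widetilde F=-4+\int_{-4}^4\one[\widetilde F>t]\,dt .
\]
The averages of $\widetilde F$ over $X$ and over $\{0,1\}^{db}$ thus differ by at most $8/s$. The
quadrature error for $f$ is at most $5n_\ast^{-\alpha}+8/s\le13n_\ast^{-\alpha}$.

Given $m$, choose $n_\ast$ maximal with $s^A\le m$. Neither $A$ nor $C_0$ depends on $d$.
\end{proof}

\begin{theorem}\label{thm:exponent}
For all $\nu,d\in\N$, we have
$\bcon(U_{\bl_\nu,d},S)\ge\sigma_\ast\min\{\alpha,\frac1{p(1+\sigma_\ast)}\}$.
\end{theorem}

\begin{proof}
We may assume $\sigma_\ast>0$. Fix a rational $\sigma\in(0,\sigma_\ast)$ and put
$\tau:=1/(1+\sigma)$. Given a large $n_\ast$, take $b$ from Lemma~\ref{lem:circuit} and put
$B:=db=O(\ln^{\nu+1}n_\ast)$. For a power of two $n\le n_\ast$, let
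$t:=\lceil2(n_\ast/n)^\tau\rceil\le2^B$, and fix distinct $\zeta_1,\dots,\zeta_t\in\F_{2^B}$.

Suppose $T_{F,G}$ has density at least $(n/n_\ast)^\tau$, where $F,G\in\Sigma_n$. For uniform
$w_1,w_2\in\F_{2^B}$, the points $w_1+\zeta_jw_2$ are uniform and pairwise independent. By
Chebyshev's inequality,
\[
  T'(w_1,w_2):=\max_{j\le t}\,T_{F,G}(w_1+\zeta_jw_2)
\]
has density at least $\frac12$. The maps $(w_1,w_2)\mapsto w_1+\zeta_jw_2$ are $\F_2$-linear. Hence,
by Lemma~\ref{lem:circuit}(ii), $T'$ has depth at most $B^C$ and size at most $s:=tnB^C$ for an
absolute constant $C$. Since $s\ge\sqrt{n_\ast}$, its depth and number of inputs are bounded by a
fixed power of $\log_2s$.

Take $\mathcal H$ from Proposition~\ref{prop:hsg}, and read the first $2B$ bits of each of its
strings as a pair $(w_1,w_2)$. Then $T_{F,G}$ accepts one of the resulting points
$w_1+\zeta_jw_2$. As $\tau(1+1/\sigma)=1/\sigma$, the number of these points is at most
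\[
  t\,s^{1/\sigma}\lesssim(n_\ast/n)^{\tau(1+1/\sigma)}\,n^{1/\sigma}B^{C/\sigma}
  =n_\ast^{1/\sigma}B^{C/\sigma}.
\]
Let $X$ be their union over all $n$. It is computable in time polynomial in $n_\ast$, has at most
$n_\ast^{1/\sigma+o(1)}$ elements, and satisfies the hypothesis of Lemma~\ref{lem:level} with $K=1$.
This gives the order $\sigma\min\{\alpha,\tau/p\}$. Let $\sigma\uparrow\sigma_\ast$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:qmc} shows that (d) implies (b) and (c). Choosing $d$ large shows that (b) implies
(a). Assume (a), fix $D\ge2$, and put $r:=\lfloor(L-D-2)/2\rfloor$. For large $L$ we have
$(1+\varepsilon)r>\lfloor L/2\rfloor$, so $\bcon(U_{L,d},S)>\alpha/(dr)$ for some $L$ and $d$.
Theorem~\ref{thm:barrier}(i) gives $\sigma(D)>0$, which is (d). Finally, (c) implies (b) for
$S=T_{\int}$, and hence (d).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
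The sets $U_{\bl_\nu,d}$ increase with $\nu$, so the limit exists. The two bounds are
Theorems~\ref{thm:exponent} and~\ref{thm:barrier}(ii).

It remains to compute $\bdet$. For an arbitrary sequence $(X_m)$, the function $g_k$ in the proof
of Theorem~\ref{thm:barrier} has a circuit of depth $2$ and size $O(k2^k)$. Lemma~\ref{lem:fool}
with $r=1$ then gives $\bdet\le\alpha$. On the other hand, circuits of size $s$ on $M\le s$ inputs
compute only $2^{O(s\ln s)}$ functions. By a union bound, some set of $O(s\ln s)$ strings meets all
those of density at least $\frac12$. Without the time bound, Proposition~\ref{prop:hsg} thus holds
for every $\sigma<1$, and the proof of Theorem~\ref{thm:exponent} gives
$\bdet\ge\min\{\alpha,1/(2p)\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:infinite}]
The equivalence follows from Theorems~\ref{thm:barrier}(iii) and~\ref{thm:qmc}. Boolean gates are
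threshold gates, so $\sigma(\infty)>0$ gives a function in $\cE$ with Boolean circuit complexity
$2^{\Omega(k)}$. By \cite{IW}, this implies $\mathsf P=\mathsf{BPP}$.
\end{proof}

\appendix

\section{Postponed constructions}\label{sec:appendix}

Both constructions use \emph{low-degree extensions}. Let $2\le h\le q$ be powers of two, let
$g:\{0,1\}^j\to\{0,1\}$, and put $v:=\lceil j/\log_2h\rceil$. Let $H\subset\F_q$ be the
$\F_2$-span of the first $\log_2h$ basis vectors. Padding with zeros identifies $\{0,1\}^j$ with a
subset of $H^v$. Interpolation yields, in time polynomial in $q^v$, the table of a polynomial
$P:\F_q^v\to\F_q$ of total degree below $vh$ that agrees with $g$ on this subset.

\subsection{Proof of Proposition~\ref{prop:prg}}

We need Impagliazzo's hard-core lemma \cite{Imp} in the following form. Let $G$ be a Boolean
function on $\{0,1\}^K$, let $\mathcal C$ be a set of such functions, and let
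$\rho,\gamma\in(0,1)$. Suppose that for every $\mu:\{0,1\}^K\to[0,1]$ with $\EE\mu\ge\rho$ there is
$C\in\mathcal C$ with $\EE[\mu\,(-1)^{C+G}]\ge\gamma\,\EE\mu$. Then the majority of some
$O((\rho\gamma)^{-2})$ members of $\mathcal C$ agrees with $G$ on a fraction at least $1-\rho$ of
the inputs.

Let $g\in\cE$ require size $2^{\sigma k}$ at depth $D+8$ for all large $k$, where $\sigma>0$ is
rational. Put $k:=\lceil A_1\log_2s\rceil$ for a large constant $A_1=A_1(\sigma)\in\N$, and
$\eta:=\sigma/8$.

\medskip
\textbf{Step 1 (self-correction):}
Let $P$ be the low-degree extension of $g_k$ with $h=2^{\lceil\log_2k\rceil}$ and $q=h^3$. Choose an
$\F_2$-linear map $\pi:\F_q\to\F_2$ with $\pi(1)=1$. Then $G:=\pi\circ P$ is a function of $K$ bits,
where $k\le K\le4k$ for large $k$. Since $\deg P\le q-2$, the values of $P$ along any line sum to
zero. Therefore
\[
  g_k(x)=\bigoplus_{\zeta\in\F_q\setminus\{0\}}G(x+\zeta y)\qquad\text{for all }y\in\F_q^v .
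\]
Put $\rho:=1/(3q)$. If we replace $G$ by a circuit that errs on a fraction at most $\rho$ of the
inputs, then for each $x$ the formula remains correct with probability at least $\frac23$ over $y$.
The majority over $O(k)$ suitably fixed values of $y$ is thus correct for all $x$. For fixed $y$,
the map $x\mapsto x+\zeta y$ only negates bits. So we obtain a circuit for $g_k$ at the cost of
three more layers and a factor $k^{O(1)}$ in size.

\medskip
\textbf{Step 2 (the generator):}
Let $t:=\lceil2s^2/\rho\rceil$. For large $A_1$ we have $st\le2^{\eta K}$. A random $K$-element
subset of $\{1,\dots,C_\eta K\}$ meets a given one in more than $\eta K$ elements with probability
at most $2^KC_\eta^{-\eta K}$, which is below $2^{-\eta K}$ for a suitable constant $C_\eta$. A
greedy search therefore finds, in time $2^{O(K)}$, sets $S_{i,j}$ of size $K$ for $i\le s$ and
$j\le t$ whose pairwise intersections have size at most $\eta K$.

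Fix distinct $\zeta_1,\dots,\zeta_t\in\F_{2^K}$. For a seed consisting of
$z\in\{0,1\}^{C_\eta K}$ and $w_1,w_2\in\F_{2^K}$, put
\[
  y_{i,j}:=z|_{S_{i,j}}+w_1+\zeta_jw_2 ,
\]
and output the $s$ bits $\bigoplus_{j\le t}G(y_{i,j})$. Let $\mathcal G$ be the multiset of outputs
over all seeds. Its size and the time needed to compute it are $2^{O(k)}=s^{O(1)}$.

\medskip
\textbf{Step 3 (the hybrid argument):}
Suppose that $T$ violates the claimed estimate, and let $\mu$ have mean at least $\rho$. Call a
position $(i,j)$ \emph{active} if $\xi_{i,j}<\mu(y_{i,j})$, where the $\xi_{i,j}$ are independent and
uniform on $[0,1]$. Go through the $st$ positions one at a time, and replace $G(y_{i,j})$ by a
fresh random bit if the position is active.

For fixed $i$, the points $y_{i,j}$ are uniform and pairwise independent. By Chebyshev's inequality,
row $i$ has no active position with probability at most $1/(\rho t)$. After all replacements, the
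output is therefore within $s/(\rho t)\le1/(2s)$ of the uniform distribution in total variation.
So some single step, say at $(i,j)$, changes the acceptance probability of $T$ by at least
$\gamma:=1/(2s^2t)$.

Fix $w_1,w_2$, the bits of $z$ outside $S_{i,j}$, and the auxiliary randomness of all other
positions, in such a way that the change is still at least $\gamma$. Then $y:=y_{i,j}$ is uniform,
and the bit at each other position is a function of at most $\eta K$ bits of $y$. Let $T_e(y)$ be
the value of $T$ when the bit $e$ is placed at position $(i,j)$. Both $T_0$ and $T_1$ have depth at
most $D+4$ and size $(sk)^{O(1)}2^{\eta K}$. The change equals
\[
  \Big|\EE\Big[\mu(y)\Big(T_{G(y)}(y)-\frac{T_0(y)+T_1(y)}2\Big)\Big]\Big|
  =\frac14\Big|\EE\big[\mu\,(-1)^G\big((-1)^{T_1}-(-1)^{T_0}\big)\big]\Big| .
\]
Thus one of $T_0$, $T_1$ or their negations, call it $C$, satisfies
$\EE[\mu(-1)^{C+G}]\ge\gamma\ge\gamma\,\EE\mu$.

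As $\mu$ was arbitrary, the hard-core lemma and Step~1 give a circuit for $g_k$ of depth $D+8$ and
size $(sk)^{O(1)}2^{\sigma k/2}$, with an absolute constant in the exponent. For large $A_1$ this is
below $2^{\sigma k}$, a contradiction. \qed

\subsection{Proof of Proposition~\ref{prop:hsg}}

We use the polynomial reconstruction theorem of Sudan, Trevisan and Vadhan \cite[Section~4]{STV}.
There is an absolute constant $c_0$ with the following property. Suppose $P:\F_q^v\to\F_q$ has total
degree at most $\Delta$ and agrees with a function $P'$ on a fraction
$\delta\ge c_0\sqrt{\Delta/q}$ of the points. Then a randomized oracle machine, whose description
and running time are polynomial in $v,\Delta,\log q$ and $1/\delta$, computes $P$ at every point
from queries to $P'$. By repetition and fixing the random bits, the machine becomes an oracle
circuit of polynomial size.

\begin{lemma}\label{lem:code}
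For $\eta>0$ and $\nu\in\N$ there is $c$ such that the following holds for large $k$ and
$1\le j\le k$. Each $g:\{0,1\}^j\to\{0,1\}$ has an encoding
$\widehat g:\{0,1\}^{\hat\jmath}\to\{0,1\}$ with $j\le\hat\jmath\le j+\eta k$, whose table is
computable from that of $g$ in time $2^{O(k)}$. Whenever a function $Y$ agrees with $\widehat g$ on a
fraction at least $\frac12+\frac1{2k^\nu}$ of the inputs, $g$ is computed by a circuit of size at
most $k^c$ with oracle gates for $Y$.
\end{lemma}

\begin{proof}
Let $l:=\lceil\log_2k\rceil$, $h:=2^{c_1l}$ and $q:=2^{(c_1+6\nu+2)l}$, where $c_1\in\N$ and
$c_1\ge2(6\nu+2)/\eta$. Let $P$ be the low-degree extension of $g$, and put
$\widehat g(x,u):=\langle P(x),u\rangle$ for $u\in\F_q$, using the standard inner product over
$\F_2$. Then
\[
  j\le\hat\jmath=(v+1)\log_2q\le(1+\eta/2)j+O(\log k)\le j+\eta k .
\]
Put $\gamma:=1/(2k^\nu)$. For a fraction at least $\gamma$ of the points $x$, the function
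$Y(x,\cdot)$ agrees with $\langle P(x),\cdot\rangle$ on a fraction at least $\frac12+\frac\gamma2$ of
$\F_q$. By Parseval's identity, for any $x$ at most $\gamma^{-2}$ linear functions have that much
agreement with $Y(x,\cdot)$. They can be listed in time polynomial in $q$. Selecting a suitable fixed
position of the list gives a function $P'$ that agrees with $P$ on a fraction at least $\gamma^3$ of
the points. Since $\deg P\le kh$ and $\sqrt{kh/q}\le k^{-3\nu-1/2}$, the reconstruction theorem
applies for large $k$.
\end{proof}

Choose rational numbers $\sigma'\in(\sigma,\sigma_\ast)$ and $\varepsilon\in(0,\sigma'/2)$ with
$(1+3\varepsilon)/(\sigma'-\varepsilon)<1/\sigma$. Set
\[
  k:=\Big\lceil\frac{\log_2s}{\sigma'-\varepsilon}\Big\rceil,\qquad
  a:=\lceil\varepsilon k\rceil,\qquad a':=\lceil a/4\rceil,\qquad \eta:=\varepsilon^2/10 .
\]
Note that $M\le k^\nu$. By the Gilbert--Varshamov bound, for large $k$ a greedy search finds words
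$\omega_1,\dots,\omega_M\in\{0,1\}^a$ with pairwise Hamming distance at least $a'$. For $i\ne i'$,
fix a set $J_{i,i'}$ of $a'$ positions at which $\omega_i$ and $\omega_{i'}$ differ.

\medskip
\textbf{Step 1 (one table):}
Let $g$ be a function of $j$ bits, where $a\le j\le k$, and encode it by Lemma~\ref{lem:code}. A seed
consists of $z\in\{0,1\}^{\hat\jmath-a}$ and $y^0,y^1\in\{0,1\}^a$. Let $y^{\omega}$ be the word
whose $l$-th bit is taken from $y^0$ or $y^1$ according to the $l$-th bit of $\omega$. Define
\[
  \mathcal H(g):=\Big\{\big(\widehat g(z,y^{\omega_1}),\dots,\widehat g(z,y^{\omega_M})\big)
  :\ z,y^0,y^1\Big\},
  \qquad\text{so that}\qquad |\mathcal H(g)|\le2^{\hat\jmath+a}.
\]
The \emph{children} of $g$ are all functions obtained from $\widehat g$ by fixing the bits of its
second argument on one of the sets $J_{i,i'}$. Each child has
$\hat\jmath-a'\le j-\varepsilon k/8$ inputs. The tables of all children have total length at most
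$M^22^{\hat\jmath}\le M^22^{\eta k}2^j$.

Suppose that $T$ has density at least $\frac12$ and rejects all of $\mathcal H(g)$. It then
distinguishes the output for a random seed from a uniform string with advantage at least $\frac12$.
By Yao's hybrid argument (see \cite{NW}), some output bit $i$ can be predicted from the preceding ones
with success probability at least $\frac12+\frac1{2M}$. The predictor is $T$ or its negation, with
the remaining inputs fixed.

Fix the $a$ seed bits that output $i$ does not read, preserving this success probability. Every other
output bit $i'$ is now a restriction of $\widehat g$ in which at least the positions $J_{i,i'}$ are
fixed, so it is computed by a child of $g$. By Lemma~\ref{lem:code}, $g$ has an oracle circuit of
size $k^c$ in which each oracle call requires one evaluation of $T$ and at most $M$ evaluations of
children.

\medskip
\textbf{Step 2 (the recursion):}
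Start from a function $g_k$ of $k$ bits. Form its children, their children, and so on, stopping at
functions with fewer than $a$ inputs. At most $R:=\lceil8/\varepsilon\rceil\le9/\varepsilon$
generations are encoded. For large $k$, the encoded tables of any one generation have total length at
most
\[
  2^k\,(M^22^{\eta k})^R\le2^{(1+\varepsilon)k}.
\]
Let $\mathcal H$ be the union of the sets $\mathcal H(g)$ over all encoded functions. For large $s$,
\[
  |\mathcal H|\le R\,2^a\,2^{(1+\varepsilon)k}\le2^{(1+3\varepsilon)k}\le s^{1/\sigma},
\]
and $\mathcal H$ is computable from the table of $g_k$ in time $2^{O(k)}$.

Suppose that a circuit $T$ of depth at most $M$, size at most $s$ and density at least $\frac12$
rejects all of $\mathcal H$. The functions at which the recursion stops have circuits of depth $2$
and size $O(k2^a)$. If the children of a function have circuits of size $s'$ and depth $D'$, then by
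Step~1 the function itself has a circuit of size $O(k^c(s+Ms'))$ and depth $O(k^c(M+D'))$. After at
most $R$ steps, we find that $g_k$ has a circuit of depth at most $k^{\nu'}$ and size at most
\[
  k^{\nu'}(s+2^a)<2^{\sigma'k},
\]
where $\nu'\in\N$ depends only on $\nu$ and $\varepsilon$.

The number $\nu'$ does not depend on $g_k$. Since $\sigma'<\sigma_\ast\le\sigma(k^{\nu'})$, we can
choose $(g_k)\in\cE$ such that no such circuit exists for large $k$. With this choice $\mathcal H$ is
computable in time polynomial in $s$, and no $T$ as above exists. \qed

\begin{thebibliography}{99}
\footnotesize

\bibitem{AG} A.~Abdeljawad and P.~Grohs. Sampling complexity of deep approximation spaces.
arXiv:2312.13379, 2023.

\bibitem{BMM} P.~L.~Bartlett, V.~Maiorov, and R.~Meir. Almost linear VC-dimension bounds for
piecewise polynomial networks. \emph{Neural Comput.} 10, 1998.

\bibitem{BGV} J.~Berner, P.~Grohs, and F.~Voigtlaender. Learning ReLU networks to high uniform
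accuracy is intractable. \emph{ICLR}, 2023. arXiv:2205.13531.

\bibitem{CSV} A.~K.~Chandra, L.~Stockmeyer, and U.~Vishkin. Constant depth reducibility.
\emph{SIAM J. Comput.} 13, 1984.

\bibitem{CT} L.~Chen and R.~Tell. Simple and fast derandomization from very hard functions:
eliminating randomness at almost no cost. \emph{STOC}, 2021.

\bibitem{DP} J.~Dick and F.~Pillichshammer. \emph{Digital Nets and Sequences}. Cambridge
University Press, 2010.

\bibitem{DMOZ} D.~Doron, D.~Moshkovitz, J.~Oh, and D.~Zuckerman. Nearly optimal pseudorandomness
from hardness. \emph{J. ACM} 69, 2022.

\bibitem{FGZ} M.~Feischl, B.~Gr\"a{\ss}le, and F.~Zehetgruber. Computational math with neural
networks is hard. arXiv:2505.17751.

\bibitem{GKNV} R.~Gribonval, G.~Kutyniok, M.~Nielsen, and F.~Voigtlaender. Approximation spaces of
deep neural networks. \emph{Constr. Approx.} 55, 2022.

\bibitem{GLT} P.~Grohs, S.~Lanthaler, and M.~Trautner. Theory-to-practice gap for neural networks
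and neural operators. arXiv:2503.18219, 2025.

\bibitem{GV} P.~Grohs and F.~Voigtlaender. Proof of the theory-to-practice gap in deep learning via
sampling complexity bounds for neural network approximation spaces. arXiv:2104.02746, 2021.

\bibitem{HMPST} A.~Hajnal, W.~Maass, P.~Pudl\'ak, M.~Szegedy, and G.~Tur\'an. Threshold circuits of
bounded depth. \emph{J. Comput. System Sci.} 46, 1993.

\bibitem{Imp} R.~Impagliazzo. Hard-core distributions for somewhat hard problems. \emph{FOCS}, 1995.

\bibitem{ISW} R.~Impagliazzo, R.~Shaltiel, and A.~Wigderson. Near-optimal conversion of hardness
into pseudo-randomness. \emph{FOCS}, 1999.

\bibitem{IW} R.~Impagliazzo and A.~Wigderson. $\mathsf P=\mathsf{BPP}$ if $\mathsf E$ requires
exponential circuits: derandomizing the XOR lemma. \emph{STOC}, 1997.

\bibitem{LMRS} M.~Longo, S.~Mishra, T.~K.~Rusch, and C.~Schwab. Higher-order quasi-Monte Carlo
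training of deep neural networks. \emph{SIAM J. Sci. Comput.} 43, 2021.

\bibitem{Mar} G.~Marsaglia. Random numbers fall mainly in the planes. \emph{Proc. Natl. Acad. Sci.
USA} 61, 1968.

\bibitem{MR} S.~Mishra and T.~K.~Rusch. Enhancing accuracy of deep learning algorithms by training
with low-discrepancy sequences. \emph{SIAM J. Numer. Anal.} 59, 2021.

\bibitem{Nied} H.~Niederreiter. \emph{Random Number Generation and Quasi-Monte Carlo Methods}.
SIAM, 1992.

\bibitem{NW} N.~Nisan and A.~Wigderson. Hardness vs randomness. \emph{J. Comput. System Sci.} 49,
1994.

\bibitem{Shoup} V.~Shoup. New algorithms for finding irreducible polynomials over finite fields.
\emph{Math. Comp.} 54, 1990.

\bibitem{STV} M.~Sudan, L.~Trevisan, and S.~Vadhan. Pseudorandom generators without the XOR lemma.
\emph{J. Comput. System Sci.} 62, 2001.

\bibitem{VRPS} G.~Vardi, D.~Reichman, T.~Pitassi, and O.~Shamir. Size and depth separation in
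approximating benign functions with neural networks. \emph{COLT}, 2021.

\bibitem{VS} G.~Vardi and O.~Shamir. Neural networks with small weights and depth-separation
barriers. \emph{NeurIPS}, 2020.

\end{thebibliography}

\end{document}
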